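\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ds}{\operatorname{ds}}

\title{Computational Limits of Exact Recovery in Sub-hypergraph Models\\ from Worst-Case Lattice Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study efficient community detection in the $m$-uniform sub-hypergraph stochastic block model, where $m$ may grow with the number of nodes $n$. Liang, Ke and Honorio located the information theoretic threshold for exact recovery in this model and asked for an efficient algorithm of comparable power. We show that none exists if standard lattice problems are hard in the \emph{worst case}. When the communities cover all nodes, our reduction reaches the Kesten--Stigum threshold up to a factor $n^{o(1)}$, and a polynomial-time algorithm recovers the communities exactly just above it. The hard hypergraphs have polynomial size, and $m$ only has to grow faster than $\log\log n$. With isolated nodes, we determine the exponent of the computational threshold for detection, and for recovery when $m$ is large.
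\end{abstract}

\section{Introduction}
Many networks record interactions among groups, and hypergraph block models are the standard setting in which to study their communities. Liang, Ke and Honorio \cite{LKH} introduced a general one, the $m$-uniform sub-hypergraph stochastic block model ($m$-ShSBM). Among $n$ nodes there are $r$ hidden communities of size $k$, and the other nodes are called isolated. A set of $m$ nodes is a hyperedge with probability $p$ if it lies inside a community and with probability $q$ if it does not. Every parameter, including $m$, may depend on $n$. They proved that maximum likelihood recovers the communities at a signal level that is optimal up to a logarithmic factor. Their estimator searches over all partitions, and they left open whether an efficient algorithm can do as well.

The expected answer is no. When the number of communities is moderate, efficient algorithms are conjectured to stop at the Kesten--Stigum threshold \cite{DKMZ,ACKZ}. The evidence for barriers of this kind consists of lower bounds against restricted algorithms \cite{DMW,FS} and of reductions from other planted problems \cite{HWX,BB,LZ}. Both rest on conjectures about random inputs that resemble the statement to be proved. This leads to two questions.
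\begin{itemize}
\item (i) Can the failure of all efficient algorithms for community detection be deduced from the worst-case hardness of a standard problem?
\item (ii) Can such a deduction reach the point where efficient algorithms begin to succeed?
\end{itemize}

We answer both affirmatively for growing $m$. For example, let $n=rk$ and $r^m=n^{\mu+o(1)}$, let $p/q\ne1$ be a constant in $(0,2)$, and let the average degree be $n^{\lambda+o(1)}$. By \cite{LKH}, exact recovery becomes possible at $\lambda=\mu$. For suitable prime powers $r$ and $m\gg\log\log n$, we prove that it becomes possible \emph{in polynomial time} at $\lambda=2\mu$, the Kesten--Stigum exponent. The assumption is that lattice problems in dimension $D$ need quantum time $2^{\Omega(D)}$ to approximate within $D^3$. For $m\asymp\log n/\log\log n$, it suffices that they need time $2^{D^{0.51}}$. We also treat two communities, and models with isolated nodes.

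The proof expands the hyperedge probability in a Fourier series over the node labels. Each term that involves many nodes can be produced from samples of Learning With Errors (LWE). Terms that involve few nodes cannot be produced in this way, and deleting them would lose a factor of about $n$. We instead give the nodes hidden types, such that the reduction can evaluate these terms on a small fraction of the tuples, and we place their whole weight on those tuples. A second moment bound shows that the types are invisible almost up to the Kesten--Stigum threshold.

\section{Preliminaries}
\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $\Z_Q=\Z/Q\Z$. Logarithms are natural, limits are taken as $n\to\infty$, and inequalities are claimed for large $n$. The sum of the base-$Q$ digits of $r$ is $\ds_Q(r)$. The number of nonzero coordinates of a vector $c$ is $|c|$. For $x\in X^n$ and a tuple $v\in[n]^m$, we put $x_v=(x_{v_1},\dots,x_{v_m})$. We call $x$ \emph{balanced} if it takes each value in $X$ equally often.

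\subsection{Definitions}
\begin{definition}[$m$-ShSBM]
In $\mathcal H(n,r,k,m,p,q)$, the communities are $r$ disjoint $k$-subsets of $[n]$, chosen uniformly at random. Given the communities, each $m$-subset of $[n]$ is a hyperedge independently, with probability $p$ if a community contains it and with probability $q$ otherwise.
\end{definition}

We assume that $\ell=n/k\ge2$ is an integer. Thus $r\le\ell$, with equality when there are no isolated nodes. Put
\[
\beta=\frac pq-1,\qquad N=\frac{qn^m}{m!},\qquad \rho=r\ell^{-m},\qquad
\SNR=\frac{(p-q)^2\binom{k-1}{m-1}^2}{q\binom{n-1}{m-1}} .
\]
Throughout, $m\ge2$, $0<|\beta|\le1$, $m^2=o(k)$ and $Nq=o(1)$. The expected number of hyperedges is then of order $N$, and
\begin{equation}\label{snr}
\SNR=(1+o(1))\,m\ell^{2-2m}N\beta^2/n,\qquad\text{so}\qquad N\beta^2\rho^2\le n\,\SNR .
\end{equation}
For $r=\ell$ and $m\to\infty$, the Kesten--Stigum threshold \cite{ACKZ,SZ} is $(m-1)\SNR=1+o(1)$. For $p\asymp q$, Theorems 3.2 and 3.3 of \cite{LKH} say that exact recovery is impossible if $\SNR=o(m\ell^{1-m}\log\ell)$, and possible if $\SNR\ge Cm\ell^{1-m}\log n$ for a large constant $C$. The two thresholds therefore differ by a factor of roughly $\ell^{m-1}$.

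An algorithm receives the parameters and the list of hyperedges. Parameter sequences are assumed to be efficiently computable. We measure the size of a problem by
\[
M=\max\{n,\ N,\ 1/|\beta|,\ (\ell m)^m\},\qquad L=\log M .
\]

\subsection{Problems}
\begin{definition}
An algorithm achieves \emph{exact recovery} if it outputs the set of communities with probability $1-o(1)$. It achieves \emph{weak recovery} if, with probability at least $2/3$, it outputs $S\subseteq[n]$ such that $\big||S\cap C|-|S|/\ell\big|\ge n^{0.95}$ for some community $C$. It achieves \emph{detection} if it accepts the $m$-ShSBM with probability at least $2/3$, and accepts with probability at most $1/3$ when every $m$-set is present independently with probability $q(1+\beta\rho)$.
\end{definition}
In all our lower bounds $k=n^{1-o(1)}$, so exact recovery implies weak recovery.

\begin{definition}
$\mathrm{LWE}(D,Q,\alpha)$ is the problem of distinguishing uniform samples in $\Z_Q^D\times\mathbb R/\Z$ from samples $(a,\,a\cdot s/Q+g\bmod1)$. Here the secret $s$ and the vectors $a$ are uniform, and $g\sim\mathcal N(0,\alpha^2/2\pi)$. Learning Parity with Noise (LPN) is the analogous problem over $\Z_2$, with Bernoulli noise and as many samples as time permits.
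\end{definition}

Given a basis of an arbitrary lattice in $\mathbb R^D$, the problem SIVP asks for $D$ linearly independent lattice vectors whose maximum length is approximately minimal. The problem GapSVP asks for the approximate length of a shortest nonzero vector. Our corollaries use one of two hypotheses.
\begin{itemize}
\item[(H1)] No quantum algorithm solves worst-case SIVP within a factor $D^3$ in time $2^{o(D)}$, even along an infinite sequence of dimensions. (The same hypothesis for GapSVP would also do.)
\item[(H2)] For each constant noise rate in $(0,1/2)$, no algorithm solves LPN in time $2^{O(D^{0.51})}$, even along an infinite sequence of dimensions.
\end{itemize}
The fastest algorithms we know of take time $2^{\Theta(D)}$ for the lattice problems and $2^{\Theta(D/\log D)}$ for LPN; see \cite{BBTV,BKW}.

\section{Main Results}
\subsection{Lower Bounds}
The link to worst-case problems is the following result of Peikert, Regev and Stephens-Davidowitz, which extends a theorem of Regev \cite{Regev} to every modulus.

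\begin{lemma}[\cite{PRS}]\label{prs}
Let $Q\ge2$ be an integer and let $\alpha\in(0,1)$ satisfy $\alpha Q>2\sqrt D$. There are polynomial-time quantum reductions to $\mathrm{LWE}(D,Q,\alpha)$ from worst-case SIVP and GapSVP in dimension $D$ with approximation factor $\widetilde O(D/\alpha)$.
\end{lemma}

Our main theorem is an unconditional reduction. The parameter $h$ measures the distance from the threshold.

\begin{thm}[Reduction]\label{main}
Fix $\eta\in(0,1)$, and let $n$ be a power of $\ell$. Let $0<h\le\min\{\log n,\,m\log\ell\}$ satisfy
\begin{equation}\label{dstar}
D_*:=\frac{h^2}{\log L\cdot\log(\ell L)}=\omega(L).
\end{equation}
Suppose that
\begin{equation}\label{below}
\SNR\le e^{-h}\ \text{ if } r=\ell,\qquad\qquad \SNR\le e^{-h}/\sqrt n\ \text{ if } r<\ell,
\end{equation}
and that some algorithm achieves detection or weak recovery in time $\T$. Consider three cases.
\begin{itemize}
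\item[(a)] $\ell$ is a power of a prime $Q$ with $L^4\le Q\le L^{O(1)}$, and $|\beta|\le(1-\eta)/\ds_Q(r)$.
\item[(b)] $\ell=2$ and $|\beta|\le(\log L)^{-2m}$.
\item[(c)] $\ell$ is a power of $2$ and $|\beta|\le(1-\eta)/\ds_2(r)$.
\end{itemize}
There is a dimension $D=\Omega(D_*)$ for which the following holds. In cases (a) and (b), a quantum algorithm solves SIVP and GapSVP within a factor $D^3$ on every lattice of dimension $D$ in time $\T M^{O(1)}=\T\,2^{o(D)}$. In case (c), LPN in dimension $D$ with noise rate $\eta/4$ can be solved in time $\T M^{O(1)}$.
\end{thm}

Lemma \ref{prs} is the only quantum step; our reduction from LWE is classical. We now specialize to hypergraphs of polynomial size.

\begin{cor}[Polynomial scaling]\label{cor1}
Let $n$ be a power of $\ell$, and let $p/q\ne1$ be a constant in $(0,2)$. Let $\ell^m=n^{\mu+o(1)}$ and $q\binom{n-1}{m-1}=n^{\lambda+o(1)}$ for constants $\lambda,\mu>0$. Suppose that $r=\ell$ and $\lambda<2\mu$, or that $r=1$ and $\lambda<2\mu-\frac12$.
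\begin{itemize}
\item[(i)] Let $m/\log\log n\to\infty$, and let $\ell$ be a power of a prime $Q\in[\log^5n,\log^6n]$. Under (H1), neither detection nor weak recovery is possible in time $n^{o(m/\log\log n)}$. In particular, neither is possible in polynomial time.
\item[(ii)] Let $\ell=2$. Under (H2), neither is possible in polynomial time.
\end{itemize}
\end{cor}

When $\ell=Q$ in (i), we have $m\asymp\log n/\log\log n$ and $D_*\asymp(h/\log\log n)^2$. Taking $h\asymp\log n$, a polynomial-time algorithm would solve the lattice problems in time $\exp(O(\sqrt D\log D))$. Alternatively, under (H1) we may take $h$ as small as $\sqrt{\log n}\,(\log\log n)^2$. For $r=\ell$, hardness then holds within a factor $n^{o(1)}$ of the Kesten--Stigum threshold.

The worst-case hypothesis also covers two communities, and models with any number of communities among isolated nodes.

\begin{cor}\label{cor2}
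Assume (H1), and let $n$ be a power of $\ell$. In each setting below, no algorithm with running time polynomial in $n+N$ achieves detection or weak recovery.
\begin{itemize}
\item[(i)] $r=\ell=2$, $m=\lfloor\log^{0.9}n\rfloor$, $|\beta|=(2\log\log n)^{-2m}$, and $\SNR\le2^{-\delta m}$ for a constant $\delta\in(0,1)$.
\item[(ii)] $\ell\in[\log^7n,\log^8n]$ is prime, $1\le r\le\ell$, $m=\lfloor\log^{3/2}n\rfloor$, $|\beta|=1/(2r)$, and $N=\ell^{(\lambda+o(1))m}$ for a constant $\lambda\in(0,2)$.
\end{itemize}
\end{cor}

\subsection{Upper Bound}
Known methods for graphs give matching algorithms. We record a version that allows $m$ to grow.

\begin{thm}[Upper bound]\label{upper}
There is a constant $C$ such that, if $k^2\ge Cn\log n$ and $\SNR\ge Cm\log n$, then exact recovery is possible in time polynomial in $n+N$. If $r<\ell$ and $\SNR=\omega(m\ell/\sqrt n)$, then detection is possible in such time.
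\end{thm}

Together with \cite{LKH}, these results give the following picture for the three special cases considered there.
\begin{itemize}
\item \textbf{Hypergraph stochastic block model} ($r=\ell$, $p>q$). In Corollary \ref{cor1}, exact recovery is impossible for $\lambda<\mu$, possible but hard for $\mu<\lambda<2\mu$, and easy for $\lambda>2\mu$. In Corollary \ref{cor2}(i), it is possible but hard at $\SNR=2^{-\delta m}$ for every $\delta\in(0,1)$, and easy for every $\delta<0$.
\item \textbf{Densest sub-hypergraph model} ($r=1$). In Corollary \ref{cor1}, efficient detection begins at $\lambda=2\mu-\frac12$. In Corollary \ref{cor2}(ii), exact recovery is impossible for $\lambda<1$, possible but hard for $1<\lambda<2$, and easy for $\lambda>2$. The last statement holds for every $r$.
\item \textbf{Multipartite hypergraph model} ($r=\ell$, $p<q$). The thresholds are the same as for $p>q$.
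\end{itemize}
The model of \cite{LKH} also allows arbitrary weights in $[0,1]$ with means $p$ and $q$. Our lower bounds apply to any algorithm for that class, since it includes Bernoulli weights. Theorem \ref{upper} applies after keeping each hyperedge with probability equal to its weight.

\subsection{Comparison to the literature}
For fixed $m$, Stephan and Zhu \cite{SZ} give an efficient algorithm down to the Kesten--Stigum threshold. Dhawan, Mao and Wein \cite{DMW} and Fu and Sohn \cite{FS} determine low-degree thresholds for planted dense sub-hypergraphs, in the latter case with sharp constants. The reductions in \cite{HWX,BB,LZ} exclude all efficient algorithms, but assume the average-case hardness of planted clique or a related problem. These results cover constant $m$, which ours do not. We know of no earlier reduction from a worst-case problem to a stochastic block model or to a planted dense sub-hypergraph.

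Lattice assumptions have been used for other statistical problems, such as Gaussian mixtures \cite{BRST}. The closest works are by Jain, Lin and Saha \cite{JLS} and by Bangachev, Bresler, Tiegel and Vaikuntanathan \cite{BBTV}. They reduce LWE to sparse noisy linear equations, and \cite{BBTV} deduces hardness of tensor completion of growing order. From them we take the idea of encoding a short secret linearly in the node labels and rewriting each sample as a sparse equation. Vandermonde matrices are used for this purpose in \cite{JLS}. Viewing a planted constraint through its Fourier coefficients is also standard \cite{FPV}, and the sample amplification in Lemma \ref{amplify} follows \cite{Lyu,Regev}.

Those reductions need equations in many variables, whereas a block model has Fourier terms in just two. Deleting such terms changes the distribution once $\SNR$ exceeds about $1/n$. When $\ell^m\le n$, this would lose the whole gap between the two thresholds. The new step is the simulation of these terms through Lemmas \ref{weights} and \ref{hidden}.

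\section{Proofs}
This section proves Theorem \ref{main}. The four lemmas stated along the way, the corollaries and Theorem \ref{upper} are proved in the appendix.

\subsection{Proof of Theorem \ref{main}}

\paragraph{Step 1: algebraic labels.}
We choose a ring $R$ and divide it into $\ell$ cells of equal size.

In cases (a) and (c), let $R=\F_\ell$, with $Q=2$ in case (c), and let $\tr:R\to\Z_Q$ be the trace. Number the elements $0,\dots,\ell-1$ by reading their coordinates in a basis over $\Z_Q$ as digits. The cells are the single elements, in this order. In case (b), let $Q$ be the least power of $2$ that is at least $L^4$, let $R=\Z_Q$, and let $\tr$ be the identity. The two cells are $\{0,\dots,Q/2-1\}$ and its complement.

In all cases $R\cong\Z_Q^u$ as a group, for some $u$. Put $\ee(t)=\exp(2\pi it/Q)$ and $\chi(x)=\ee(\tr x)$. For $x\in R^m$, let $F(x)=1$ if one of the first $r$ cells contains every coordinate of $x$, and let $F(x)=0$ otherwise. Write
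\[
F(x)=\sum_{c\in R^m}\widehat F(c)\,\chi(c\cdot x).
\]
Call $c$ \emph{admissible} if each coordinate is zero or a unit.

\begin{lemma}\label{fourier}
$\widehat F$ is supported on admissible vectors, $|\widehat F(c)|\le\widehat F(0)=\rho$, and $|\beta|\le|\beta|\sum_c|\widehat F(c)|\le1-\eta$. If $r=\ell$, then $\widehat F(c)=0$ whenever $|c|=1$.
\end{lemma}

All sums over $c$ below run over admissible vectors. Put $\nu=2$ if $r=\ell$ and $\nu=1$ otherwise. Fix a number $\bar N$ with
\begin{equation}\label{nbar}
\bar N\le2M^5,\qquad \bar N\beta^2\rho^2\le2n^{\nu/2}e^{-h/4}.
\end{equation}
By \eqref{snr} and \eqref{below}, the choice $\bar N=N$ is allowed. For $f:[n]^m\to[0,\infty)$, the \emph{process with density $f$} is the random multiset in which the tuples $v$ have independent Poisson multiplicities with means $\bar Nf(v)/n^m$. The \emph{planted process} has density $1+\beta F(x_v)$, where $x\in R^n$ is uniform among balanced vectors. The \emph{null process} has density $1+\beta\rho$. We will produce the former from noisy linear equations and the latter from uniform samples.

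\paragraph{Step 2: types and weights.}
Let $B$ be the least power of $\ell$ that is at least $(m|R|L)^3$, and set
\[
d=\Big\lfloor\frac{h}{100\log B}\Big\rfloor,\qquad D=ud^2,\qquad \Sigma=[B]\times R^d,\qquad Z=|R||\Sigma|,\qquad\Lambda=B^{2d}.
\]
We first check the sizes of these numbers. Since $m,h\le L$ and $|R|\le\ell L^4$, we have $\log B=O(\log(\ell L))$. Then \eqref{dstar} gives $d/\log L\to\infty$, and hence $\ell^d\ge B$. Since $\ell\le Q^u$, we have $\log(\ell L)=O(u\log L)$, so $D=\Omega(D_*)$. Also $ud\le h$, so $D\le L^2$. Moreover,
\begin{equation}\label{sizes}
d\le m,\qquad Z\le B^d\le e^{h/100},\qquad \Lambda\le e^{h/50},\qquad \rho\Lambda\le e^{-h/2}\Lambda=o(1).
\end{equation}
As $Z$ is a power of $\ell$ and $Z\le n$, it divides $n$. Finally, $|R|^m=M^{O(1)}$. This is immediate when $|R|=\ell$, and in case (b) it follows from $L\le D_*\le m^2$.

Choose distinct $\theta_1,\dots,\theta_B\in\F_{\ell^d}$, and identify $\F_{\ell^d}$ with $\F_\ell^d$. Let $V_b$ be the $d^2\times d$ matrix over $\F_\ell$ of the map $z\mapsto(z,\theta_bz,\dots,\theta_b^{d-1}z)$. In case (b), regard its entries $0,1$ as elements of $R$. Then
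\begin{equation}\label{vandermonde}
(V_{b_1}\ \cdots\ V_{b_d})\ \text{ is invertible over $R$ whenever $b_1,\dots,b_d$ are distinct.}
\end{equation}
Over $\F_\ell$ this is the invertibility of a Vandermonde matrix. In case (b) it follows that the determinant is odd, and hence a unit.

An element $\sigma=(b,z)$ of $\Sigma$ is a \emph{type}, and $b$ is its \emph{group}. For admissible $c$ with support $J$ and $|J|=j$, we define a weight $w_c$ on tuples of types $\sigma_i=(b_i,z_i)$, $i\in[m]$. Put $w_0=1$, and
\[
w_c=\begin{cases}
B^{j-1}|R|^d\ \mathbf 1\big\{b_i\text{ is constant on }J\text{ and }\sum_ic_iz_i=0\big\}, & 1\le j<d,\\[4pt]
(1-\tau_j)^{-1}\ \mathbf 1\big\{b_i\text{ takes at least $d$ values on }J\big\}, & j\ge d.
\end{cases}
\]
Here $\tau_j$ is the probability that $j$ independent uniform elements of $[B]$ take fewer than $d$ values.

\begin{lemma}\label{weights}
Under the uniform distribution on $\Sigma^m$, we have $\E w_c=1$ for all $c$. If $|c|\ge2$, then $\E[w_c\mid\sigma_i]=1$ for every $i$. Furthermore,
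\[
\max_{|c|\ge d}\|w_c\|_\infty=1+o(1),\qquad \sum_{0<|c|<d}\|w_c\|_\infty\le\Lambda,\qquad \sum_c\|w_c-1\|_2\le\Lambda .
\]
\end{lemma}

\paragraph{Step 3: the sampler.}
A \emph{source with bias $\gamma$} produces independent samples $(a,\xi)$. The vector $a$ is uniform in $\Z_Q^D$, and $\xi\in\Z_Q$ is a fixed linear function of $a$ plus an independent noise $\varepsilon$ with $\E\,\ee(\varepsilon)=\gamma$. Uniform samples form a source with bias $0$. Identify $\Z_Q^D$ with $R^{d^2}$. The pairing $\tr(a\cdot s)$ is nondegenerate, so we can write
\[
\xi=\tr(a\cdot s)+\varepsilon\qquad\text{for some unknown } s\in R^{d^2}.
\]

The sampler is given a source and a guess $\gamma'\in\mathbb C$ for its bias, with $|\gamma'|\ge1-\eta/2$. It first draws a uniform balanced vector $(x^0,\sigma)\in(R\times\Sigma)^n$. A node $i$ of type $\sigma_i=(b,z)$ has the label
\[
x_i=x_i^0+(V_bz)\cdot s,
\]
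which the sampler does not know. The map $(x_i^0,\sigma_i)\mapsto(x_i,\sigma_i)$ permutes $R\times\Sigma$. Hence, for every $s$, the vector $(x,\sigma)$ is also uniform among balanced vectors. We condition on $(x^0,\sigma)$ for the rest of this step.

\emph{Terms of high order.} For each $c$ with $|c|\ge d$ and $\widehat F(c)\ne0$, put
\[
A_c=\frac{|\beta\widehat F(c)|}{|\gamma'|},\qquad \varphi_c=\frac{\beta\widehat F(c)}{\gamma'A_c},
\]
so that $|\varphi_c|=1$. Put $A_c=0$ if $\widehat F(c)=0$. Run a $\mathrm{Poisson}(2\bar NA_c)$ number of independent trials, each as follows.
\begin{enumerate}
\item Draw a sample $(a,\xi)$. Draw $b_1,\dots,b_m\in[B]$ uniformly, conditioned on taking at least $d$ values on the support of $c$. Select $d$ indices in this support with distinct groups.
\item Draw $z_i\in R^d$ uniformly for the unselected indices. Solve $\sum_ic_iV_{b_i}z_i=a$ for the selected $z_i$.
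\item Independently for each $i\in[m]$, draw a uniform node $v_i$ of type $(b_i,z_i)$.
\item Output $v$ with probability $\frac12\big(1+\re[\varphi_c\,\ee(\xi+\tr(c\cdot x^0_v))]\big)$.
\end{enumerate}
By \eqref{vandermonde} and admissibility, the equation in item 2 gives a bijection between $a$ and the selected $z_i$. Since $a$ is uniform, all the $z_i$ are independent and uniform given the groups. Each type has the same number of nodes. So a trial proposes $v$ with probability $w_c(\sigma_v)/n^m$, independently of $\varepsilon$. The same equation gives
\[
\xi+\tr(c\cdot x^0_v)=\tr(c\cdot x_v)+\varepsilon .
\]
By Poisson thinning, the trials for $c$ produce the process with density
\begin{equation}\label{stream}
w_c(\sigma_v)\Big(A_c+\re\Big[\frac{\gamma}{\gamma'}\,\beta\widehat F(c)\chi(c\cdot x_v)\Big]\Big).
\end{equation}

\emph{Terms of low order.} The sampler adds an independent process with density
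\[
g_0(v)=1+\beta\rho-\sum_{|c|\ge d}A_cw_c(\sigma_v)+\beta\sum_{0<|c|<d}w_c(\sigma_v)\re\big[\widehat F(c)\chi(c\cdot x^0_v)\big].
\]
By Lemmas \ref{fourier} and \ref{weights}, the first sum is at most $(1+o(1))(1-\eta)/(1-\eta/2)$, and the second has absolute value at most $\rho\Lambda=o(1)$. Hence $0\le g_0\le2$. The sampler can evaluate $g_0$ in time $M^{O(1)}$, so it obtains this process by thinning $\mathrm{Poisson}(2\bar N)$ uniform tuples.

The sampler takes time $M^{O(1)}$. Imposing this time limit and rounding probabilities to sufficient precision change its output by $o(1)$ in total variation.

If $0<|c|<d$ and $w_c(\sigma_v)\neq0$, then the nodes in the support of $c$ share a group $b$, and $\sum_ic_iV_bz_i=0$. Therefore $c\cdot x^0_v=c\cdot x_v$. Adding the densities \eqref{stream} to $g_0$, we find that the output has density
\begin{align}
&1+\beta F(x_v)+\beta\sum_{c}\big(w_c(\sigma_v)-1\big)\re\big[\widehat F(c)\chi(c\cdot x_v)\big] &&\text{if }\gamma=\gamma',\label{planted}\\
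&1+\beta\rho+\beta\sum_{0<|c|<d}w_c(\sigma_v)\re\big[\widehat F(c)\chi(c\cdot x^0_v)\big] &&\text{if }\gamma=0.\label{null}
\end{align}
The total variation distance between two Poisson processes is at most the $\ell_1$ distance between their mean vectors. Since $\E w_c=1$ and $\sum_cA_c\le1$, the output for a general $\gamma$ is within $\bar N|\gamma-\gamma'|$ of the process with density \eqref{planted}. This is $o(1)$ if $|\gamma-\gamma'|\le M^{-6}$.

\paragraph{Step 4: the types are invisible.}
The last sums in \eqref{planted} and \eqref{null} can be removed after averaging over the types.

\begin{lemma}\label{hidden}
Let $X$ and $Y$ be finite sets such that $Z=|X||Y|$ divides $n$. Fix a balanced $x\in X^n$, and let $y\in Y^n$ be uniform subject to $(x,y)$ being balanced. Let $f:X^m\to[\eta,\infty)$ and $\Delta:X^m\times Y^m\to\mathbb R$ satisfy $f+\Delta\ge0$, and let $\nu\in\{1,2\}$. Suppose that, under the uniform distribution on $Y^m$, each function $\Delta(a,\cdot)$ has mean zero and $L^2$ norm at most $\delta$. If $\nu=2$, suppose also that its conditional mean given any one coordinate is zero. Put
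\[
\kappa=\frac{\bar N\delta^2}{\eta\,n^{\nu/2}} .
\]
If $\kappa Z^5\to0$, then the process with density $f(x_v)+\Delta(x_v,y_v)$, averaged over $y$, is within $o(1)$ in total variation of the process with density $f(x_v)$.
\end{lemma}

For \eqref{planted}, condition on $x$ and take $X=R$, $Y=\Sigma$ and $f=1+\beta F$. Lemmas \ref{fourier} and \ref{weights} give the hypotheses with $\delta=|\beta|\rho\Lambda$. Here we use that terms with $|c|=1$ are absent when $\nu=2$.

For \eqref{null}, let $X$ be a single point and take $Y=R\times\Sigma$, $f=1+\beta\rho$ and the same $\delta$. A term indexed by $c$ vanishes when we average over the $R$-coordinate at any index in the support of $c$. This gives both conditions on the means.

In both applications, \eqref{nbar} and \eqref{sizes} give
\[
\kappa Z^5\le\frac2\eta\exp\Big(-\frac h4+\frac{2h}{50}+\frac{5h}{100}\Big)\to0 .
\]
Thus, uniformly in the secret, the output is within $o(1)$ of the planted process when $|\gamma-\gamma'|\le M^{-6}$, and within $o(1)$ of the null process when $\gamma=0$.

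\paragraph{Step 5: using the algorithm.}
It remains to distinguish these two processes. For $\bar N=N$, discard the tuples with a repeated node, and declare an $m$-set to be a hyperedge if one of its orderings occurs. The planted process gives independent hyperedges with probabilities $1-e^{-p}$ and $1-e^{-q}$. Its communities are the preimages under $x$ of the first $r$ cells, so they are uniform and have size exactly $k$. This hypergraph is within $\binom nm(2q)^2\le4Nq=o(1)$ of the $m$-ShSBM. In the same way, the null process gives the null hypergraph up to $o(1)$. A detection algorithm therefore distinguishes the processes.

Given a weak recovery algorithm instead, put $N'=n^{1/4}/(\beta\rho)^2$ and $\bar N=N+N'$. This satisfies \eqref{nbar}, because $h\le\log n$ and $|\beta|,\rho\ge1/M$. Split the process at random into two parts with parameters $N$ and $N'$. They are independent given the communities. Run the algorithm on the hypergraph from the first part to obtain $S$, taking $S=\emptyset$ if it exceeds time $\T$. Put $\psi=\mathbf 1_S-|S|/n$, and let $U$ be the sum of $\psi(v_1)\psi(v_2)$ over the tuples of the second part.

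Condition on $S$ and the communities. Then $\operatorname{Var}U\le2N'$. Under the null process $\E U=0$, while under the planted process
\[
\E U=N'\beta\,\ell^{2-m}\sum_C\Big(\frac{|S\cap C|-|S|/\ell}{n}\Big)^2 .
\]
If weak recovery succeeds, then $|\E U|\ge N'|\beta|\rho\,n^{-1/10}=\sqrt{N'}\,n^{1/40}$. We accept when $|U|\ge\sqrt{N'}\,n^{1/80}$. By Chebyshev's inequality, this has probability at least $2/3-o(1)$ for the planted process and $o(1)$ for the null process.

In either case we have a test with the following property.
\begin{itemize}
\item[($*$)] Given $\gamma'$ with $|\gamma'|\ge1-\eta/2$, the test uses $M^{O(1)}$ samples and time $\T M^{O(1)}$. It accepts every source whose bias satisfies $|\gamma-\gamma'|\le M^{-6}$ with probability at least $0.6$. It accepts uniform samples with probability at most $0.4$.
\end{itemize}
In case (c), LPN with noise rate $\eta/4$ is a source with bias $1-\eta/2$, so repeating the test solves it. In cases (a) and (b), we have $D^2\le L^4\le Q\le D^{O(1)}$ and $L=o(D)$, and we use one more lemma.

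\begin{lemma}\label{amplify}
Suppose that $D^2\le Q\le D^{O(1)}$ and $\log M=o(D)$. A test with property $(*)$ yields an algorithm for $\mathrm{LWE}(D,Q,1/D)$ with error probability $o(1)$ that uses $\lceil D^{3/2}\rceil$ samples and time $\T M^{O(1)}$.
\end{lemma}

Lemma \ref{prs} applies with $\alpha=1/D$, since $\alpha Q\ge D>2\sqrt D$. Its approximation factor is $\widetilde O(D^2)\le D^3$. This proves the theorem. \qed

\section{Future work}
Three limitations remain. First, in the scaling of Corollary \ref{cor1} with $r=1$, we place the computational threshold for recovery only between $\lambda=2\mu-\frac12$ and $\lambda=2\mu$. Detection is easy in this interval, so closing it needs a reduction that reproduces the information in the degrees. Second, we reach the Kesten--Stigum threshold only up to a subpolynomial factor, and under restrictions on $n$, $\ell$ and $p/q$. Third, the method needs $m$ to grow, because a single hyperedge must encode an LWE vector with $\omega(\log n)$ bits. It does not give worst-case hardness for graphs.

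\appendix
\section{Detailed Proofs}

\subsection{Proof of Lemma \ref{fourier}}
Since $F\ge0$, we have $|\widehat F(c)|\le\E F=\rho$. Since $\max F=1$, we have $\sum_c|\widehat F(c)|\ge1$. If $I_1,\dots,I_\ell$ are the cells, then
\[
\widehat F(c)=\sum_{j\le r}\ \prod_{i\le m}\widehat{\mathbf 1}_{I_j}(c_i).
\]
Suppose that $r=\ell$ and that $c_i$ is the only nonzero coordinate. Then this equals $\ell^{1-m}\sum_j\widehat{\mathbf 1}_{I_j}(c_i)$, which is zero because the cells partition $R$.

In cases (a) and (c), every $c$ is admissible. The first $r$ elements of $R$ form a disjoint union of $\ds_Q(r)$ sets, each obtained by fixing some leading digits. Each such set $K$ is a coset of an additive subgroup, and so is $\{(x,\dots,x):x\in K\}\subseteq R^m$. The Fourier coefficients of the indicator of a coset have absolute values summing to $1$. Hence $\sum_c|\widehat F(c)|\le\ds_Q(r)$.

In case (b), summing a geometric series gives, for $0<|t|\le Q/2$,
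\[
|\widehat{\mathbf 1}_{I_j}(t)|=\frac{1-(-1)^t}{Q\,|1-\ee(t)|}\le\frac1{2|t|}.
\]
This vanishes for even $t$, so the support of $\widehat F$ is admissible. It also gives $\sum_t|\widehat{\mathbf 1}_{I_j}(t)|\le1+\log Q\le5\log L$. Therefore $|\beta|\sum_c|\widehat F(c)|\le2(5/\log L)^m=o(1)$. \qed

\subsection{Proof of Lemma \ref{weights}}
Let $1\le j=|c|<d$. The groups agree on the support with probability $B^{1-j}$. Independently, $\sum_ic_iz_i$ is uniform in $R^d$, because some $c_i$ is a unit. So $\E w_c=1$. If $j\ge2$, both facts remain true after conditioning on one $\sigma_i$.

Let $j\ge d$. Then $\E w_c=1$ by the definition of $\tau_j$. The weight depends only on the groups and is invariant under permutations of $[B]$. So $\E[w_c\mid\sigma_i]$ is constant, and equals $1$. Also $\tau_j\le\tau_d\le d^2/B\le1/L$, which gives the first bound.

At most $(m|R|)^j$ vectors have $|c|=j$, and $m|R|\le B^{1/3}$. Hence
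\[
\sum_{0<|c|<d}\|w_c\|_\infty\le d\,(m|R|)^d\,B^{d-2}|R|^d\le B^{2d-1}.
\]
For these $c$, we have $\|w_c-1\|_2\le\|w_c\|_\infty$. For $j\ge d$, a union bound over $d$-subsets of $[B]$ gives $\tau_j\le B^d(d/B)^j$, and $\|w_c-1\|_2^2=\tau_j/(1-\tau_j)\le2\tau_j$. Since $m|R|\sqrt{d/B}\le1/2$,
\[
\sum_{|c|\ge d}\|w_c-1\|_2\le\sqrt2\,B^{d/2}\sum_{j\ge d}2^{-j}\le B^d .
\]
Finally, $B^{2d-1}+B^d\le\Lambda$. \qed

\subsection{Proof of Lemma \ref{hidden}}
Let $\mathcal L_y$ be the likelihood ratio of the process with density $f(x_v)+\Delta(x_v,y_v)$ to the process with density $f(x_v)$. By the Cauchy--Schwarz inequality, it suffices to show that $\E_y\mathcal L_y$ has second moment $1+o(1)$ under the latter process. Let $y'$ be an independent copy of $y$. The Poisson generating function shows that this second moment equals $\E_{y,y'}\exp(\Phi)$, where
\[
\Phi=\frac{\bar N}{n^m}\sum_{v\in[n]^m}\frac{\Delta(x_v,y_v)\,\Delta(x_v,y'_v)}{f(x_v)} .
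\]

For $a\in X$, define a matrix indexed by $Y\times Y$ by
\[
K_a(t,t')=\frac Zn\,\big|\{i\in[n]:x_i=a,\ y_i=t,\ y'_i=t'\}\big| .
\]
Since $(x,y)$ and $(x,y')$ are balanced, $K_a$ is doubly stochastic. It therefore fixes the constants and preserves the functions of mean zero. Let $\zeta\le1$ be the largest of the operator norms of the $K_a$ on functions of mean zero.

The coordinates of a uniform $v\in[n]^m$ are independent. Hence, for $a\in X^m$,
\[
\E_v\big[\Delta(x_v,y_v)\Delta(x_v,y'_v)\mid x_v=a\big]
=\big\langle\Delta(a,\cdot),\,(K_{a_1}\otimes\dots\otimes K_{a_m})\Delta(a,\cdot)\big\rangle .
\]
Decompose $L^2(Y^m)$ into the orthogonal spaces $H_J$, $J\subseteq[m]$. Here $H_J$ is the tensor product of the functions of mean zero in the coordinates of $J$ and the constants elsewhere. The operator above preserves $H_J$ and has norm at most $\zeta^{|J|}$ on it. By hypothesis, $\Delta(a,\cdot)$ has no component with $|J|<\nu$. The inner product is thus at most $\zeta^\nu\delta^2$. With $W=n\zeta^2$, we obtain
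\[
\Phi\le\bar N\delta^2\zeta^\nu/\eta=\kappa W^{\nu/2}\le\kappa(1+W).
\]

It remains to bound the tail of $W$. We have $\zeta\le|Y|\max_{a,t,t'}\big|K_a(t,t')-1/|Y|\big|$. Given $y$, each entry is the proportion of marked items in a sample of size $n/Z$ drawn without replacement, with mean $1/|Y|$. By Hoeffding's inequality, it deviates from its mean by at least $\epsilon$ with probability at most $2\exp(-2\epsilon^2n/Z)$. A union bound gives
\[
\mathbb P(W\ge w)\le2Z^2\exp(-2w/Z^3).
\]
For $\kappa\le Z^{-3}$, it follows that
\[
\E e^{\kappa W}=1+\int_0^\infty\kappa e^{\kappa w}\,\mathbb P(W\ge w)\,dw\le1+2\kappa Z^5 .
\]
Hence $\E\exp(\Phi)\le e^\kappa(1+2\kappa Z^5)=1+o(1)$. \qed

\subsection{Proof of Lemma \ref{amplify}}
Let $n_0=\lceil D^{3/2}\rceil$. Multiply the second coordinate of each given sample by $Q$ and round it, obtaining $(a_i,\xi_i)\in\Z_Q^{D+1}$ for $i\le n_0$. Uniform samples remain uniform. LWE samples now satisfy $\xi_i=a_i\cdot s+\varepsilon_i$, where the integers $\varepsilon_i$ are independent of the $a_i$. Rounding at most doubles an absolute value, so $\E\varepsilon_i^2\le Q^2/D^2$.

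Whenever the test asks for a sample, draw a fresh uniform $\omega\in\{0,1\}^{n_0}$ and return $\sum_i\omega_i(a_i,\xi_i)$.

We use the leftover hash lemma in the following form \cite{DORS}. Let $\omega$ be uniform in $\{0,1\}^{n_0}$, let $H$ be an independent universal hash function into a set $G$, and let $\iota$ be a fixed function with at most $K$ values. Then $(H(\omega),\iota(\omega))$ is within total variation $\sqrt{K|G|2^{-n_0}}$, on average over $H$, of a uniform element of $G$ paired with an independent copy of $\iota(\omega)$.

The maps $\omega\mapsto\sum_i\omega_ia_i$ are universal, since two distinct values of $\omega$ differ by $\pm1$ in some coordinate. For LWE samples, fix $s$ and the $\varepsilon_i$, and take $\iota(\omega)=\sum_i\omega_i\varepsilon_i\bmod Q$. We have $Q^{D+1}=2^{o(n_0)}$. By Markov's inequality, with probability $1-o(1)$ each returned sample is within $2^{-n_0/4}$ of a sample from a source with bias
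\[
\gamma=\prod_i\frac{1+\ee(\varepsilon_i)}2 .
\]
This bias satisfies
\[
|\gamma|=\prod_i|\cos(\pi\varepsilon_i/Q)|\ge1-\frac{\pi^2}{2Q^2}\sum_i\varepsilon_i^2 .
\]
The subtracted term has mean $O(D^{-1/2})$, so $|\gamma|\ge1-\eta/4$ with probability $1-o(1)$. For uniform samples, hash into $\Z_Q^{D+1}$ instead. With probability $1-o(1)$, each returned sample is then within $2^{-n_0/4}$ of uniform.

Take a square grid of spacing $M^{-6}/2$ in the annulus $1-\eta/2\le|\gamma'|\le2$. It has $M^{O(1)}$ points. Run the test $D$ times at each point, and accept if a majority of the runs accept at some point. This uses $M^{O(1)}=2^{o(D)}$ returned samples, which are independent given the input. Replacing them by ideal samples therefore costs $o(1)$ in total variation.

For LWE samples, some grid point is within $M^{-6}$ of $\gamma$, and its majority accepts with probability $1-e^{-\Omega(D)}$. For uniform samples, some majority accepts with probability at most $M^{O(1)}e^{-\Omega(D)}=o(1)$. \qed

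\subsection{Proof of Corollary \ref{cor1}}
In both parts $m\to\infty$, $m=O(\log n)$, $\ell=n^{o(1)}$ and $N=n^{1+\lambda+o(1)}$. So $m^2=o(k)$ and $Nq=N^2m!/n^m=o(1)$. By \eqref{snr}, $\SNR=n^{\lambda-2\mu+o(1)}$. Hence \eqref{below} holds with $h=\delta\log n$ for a small constant $\delta>0$. The digit sum of $r$ is $1$, so we may take $\eta=1-|\beta|$.

In (i), we have $m\le\ell$, so $L\asymp\log n$ and $L^4\le Q\le L^{O(1)}$. Also $\log(\ell L)\asymp(\log n)/m$. Thus $D_*\asymp m\log n/\log\log n=\omega(L)$, and case (a) applies. A running time $n^{o(m/\log\log n)}=2^{o(D)}$ would contradict (H1). Such parameters exist for every $\mu$. Given $j\to\infty$ and $\log j\ll m\le j/\log j$, take a prime $Q\asymp j^{5.5}$, and put $\ell=Q^{\lceil j/(m\log j)\rceil}$ and $n=\ell^{\lceil m/\mu\rceil}$. Then $\log n\asymp j$.

In (ii), $L\asymp\log n\log\log n$ and $D_*\asymp(\log n/\log\log n)^2$. By case (c), a polynomial-time algorithm would solve LPN in time $\exp(O(\sqrt D\log^2D))$, contradicting (H2). \qed

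\subsection{Proof of Corollary \ref{cor2}}
In both parts $m^2=o(k)$ and $\log(N^2m!)\le o(m\log n)$, so $Nq=o(1)$.

In (i), \eqref{snr} gives $N\le n^{1+o(1)}$, so $L\sim\log n$. Take $h=\delta m\log2$. Then $D_*\asymp\log^{1.8}n/(\log\log n)^2=\omega(L)$, and case (b) applies.

In (ii), $L\asymp\log^{3/2}n\,\log\log n$ and $\SNR=\ell^{(\lambda-2+o(1))m}\le n^{-2}$. Take $h=\log n$, $Q=\ell$ and $\eta=1/2$. Then $D_*\asymp(\log n/\log\log n)^2=\omega(L)$. Since $\ds_Q(r)\le r$, case (a) applies.

In each part, $\T=M^{O(1)}$ would contradict (H1). \qed

\subsection{Proof of Theorem \ref{upper}}
At a cost of $4Nq=o(1)$ in total variation, we may assume that the $m$-sets have independent Poisson multiplicities with means $p$ or $q$.

\emph{Exact recovery.} Choose one uniform pair of nodes from each hyperedge. The counts of the pairs are independent Poisson variables. Their mean is $t_0+t_1$ for pairs inside a community and $t_0$ for all other pairs, where
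\[
t_0=q\binom{n-2}{m-2}\Big/\binom m2,\qquad t_1=(p-q)\binom{k-2}{m-2}\Big/\binom m2 .
\]
We have $|t_1|\le t_0$ and
\[
\frac{t_1^2}{t_0}=\frac{2(n-1)}{m(k-1)^2}\,\SNR\ge\frac{n\,\SNR}{mk^2}.
\]
Join two nodes if their count exceeds $j=\lfloor t_0\rfloor$. This gives a graph from $\mathcal H(n,r,k,2,p',q')$ with the same communities, for known $p'$ and $q'$.

The derivative in $t$ of $\mathbb P(\mathrm{Poisson}(t)>j)$ is $\mathbb P(\mathrm{Poisson}(t)=j)$. If $t_0<1$, it is at least $e^{-2}$ on $[0,2]$, and $p',q'\le2t_0$. If $t_0\ge1$, Stirling's formula shows that it is $\Omega(t_0^{-1/2})$ for $|t-t_0|\le\sqrt{t_0}/2$. In both cases, for an absolute constant $c_0>0$,
\[
\frac{(p'-q')^2}{\max\{p',q'\}}\ge c_0\min\Big\{1,\frac{t_1^2}{t_0}\Big\}\ge\frac{c_0Cn\log n}{k^2}.
\]
Chen and Xu \cite{CX} prove that, for $p'>q'$, a polynomial-time convex program recovers the communities of this graph exactly with probability $1-o(1)$, provided that
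\[
k^2(p'-q')^2\ge c_1\big[p'(1-q')k\log n+q'(1-q')n\big]
\]
for an absolute constant $c_1$. This holds when $C$ is large. If $p'<q'$, it holds for the complement graph.

\emph{Detection.} Let $r<\ell$. Choose one uniform node from each hyperedge, and let $X_i$ count the choices of node $i$. The $X_i$ are independent Poisson variables. Their mean is $t_0$ for isolated nodes and $t_0+t_1$ for the others, where now
\[
t_0=\frac qm\binom{n-1}{m-1},\qquad t_1=\frac{p-q}m\binom{k-1}{m-1}.
\]
Under the null hypothesis they have a common mean $\bar t\le2t_0$. Let $U=\sum_i[(X_i-\bar t)^2-X_i]$.

If $X_i$ has mean $t$, its term has mean $(t-\bar t)^2$ and variance $2t^2+4t(t-\bar t)^2$. So $\operatorname{Var}U\le8nt_0^2+8t_0\E U$ under both hypotheses. Under the null, $\E U=0$. Under the $m$-ShSBM, there are at least $k$ nodes of each kind, so $\E U\ge kt_1^2/2$. Finally,
\[
kt_1^2/t_0=k\,\SNR/m=\omega(\sqrt n).
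\]
By Chebyshev's inequality, the test that accepts when $U\ge kt_1^2/4$ has error $o(1)$. \qed

\end{document}
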